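# The Integrality Gap of the Lovász ϑ-Function for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching in a hypergraph is a set of pairwise disjoint hyperedges. Chan and Lau proved that the Lovász ϑ-function has integrality gap at most $(k+1)/2$ for unweighted matching in $k$-uniform hypergraphs. They left open how large the gap really is, and how to round the relaxation. In this paper we determine the gap asymptotically and give a rounding algorithm:

- We show that for every $\epsilon>0$ and every sufficiently large $k$, there is a $k$-partite hypergraph with matching number two and ϑ-value at least $(1-\epsilon)k$. Hence the integrality gap is $(\frac12+o(1))k$. The best previous lower bound, $(\frac14-o(1))k$, followed from hardness results and needed a complexity assumption. Our bound is for Lovász's function; it does not apply to Schrijver's nonnegative variant.
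- We give a deterministic polynomial time algorithm that rounds any feasible solution within a factor $\frac{k+1}{2}+\epsilon$, for every $k$ and for arbitrary nonnegative weights.

## 1 Introduction

The hypergraph matching problem asks for a matching of maximum size, or of maximum weight when the hyperedges have nonnegative weights. In $k$-uniform hypergraphs it is called $k$-set packing. In $k$-partite hypergraphs, where each hyperedge takes one vertex from each of $k$ classes, it is called $k$-dimensional matching. We write $\nu(H)$ for the maximum size of a matching in $H=(V,E)$.

The standard linear programming relaxation has integrality gap about $k$ [FKS93]. Chan and Lau [CL10] showed that the standard semidefinite programming relaxation, the Lovász ϑ-function, has integrality gap at most $(k+1)/2$ in the unweighted problem. Their proof uses only one consequence of the semidefinite constraint: pairwise intersecting hyperedges have total value at most one. It was therefore plausible that the true gap is much smaller, and they proposed this relaxation as a route to better approximation algorithms.

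A bound of $k/3+1+\epsilon$ was later announced by Oosterwijk [Oos13], who withdrew the proof and recorded the statement as open. Very recently, the best ratio achievable in polynomial time was shown to be $(\frac14+o(1))k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [HM26, HMW+26]. Under that assumption, the leading constant in the gap of the ϑ-function was thus known to lie between $\frac14$ and $\frac12$.

In this paper we prove unconditionally that the constant is $\frac12$. We also make the upper bound of Chan and Lau algorithmic, with weights. These results do not improve the best approximation ratio for the problem. They show that, for large $k$, its standard semidefinite relaxation misses that ratio by a factor of two.

**1.1 Our Results.** For $F\subseteq E$ let $x(F)=\sum_{e\in F}x_e$. The *intersecting family LP* of [CL10] has the constraints $x\ge0$ and

$$x(K)\le 1\qquad\text{for every family $K$ of pairwise intersecting hyperedges.}$$

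The *theta body* $\mathrm{TH}(H)$ consists of the vectors $x\ge 0$ that satisfy

$$\sum_{e\in E}(\mathbf c^T\mathbf u_e)^2x_e\le1 \tag{1.1}$$

for all unit vectors $\mathbf c$ and $(\mathbf u_e)_{e\in E}$ such that $\mathbf u_e\perp\mathbf u_f$ whenever $e\cap f=\emptyset$. Let $\vartheta(H)$ be the maximum of $x(E)$ over $\mathrm{TH}(H)$. In the weighted problem we maximize $w\cdot x$ instead.

We use two standard facts [GLS88, Section 9.3]. First, every point of $\mathrm{TH}(H)$ is feasible for the intersecting family LP. Second,

$$\vartheta(H)=\max\Big\{\sum_{e,f}X_{ef}\ :\ X\succeq0,\ \operatorname{tr}X=1,\ X_{ef}=0\text{ if }e\ne f\text{ and }e\cap f\neq\emptyset\Big\}. \tag{1.2}$$

Our main result is the following.

**THEOREM 1.1.** *As $k\to\infty$, the integrality gap of the Lovász ϑ-function for matching in $k$-uniform hypergraphs is $(\frac12+o(1))k$. This holds with or without weights, and also for $k$-partite hypergraphs. The same is true of the intersecting family LP.*

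It is a consequence of the next two theorems. The first supplies the rounding algorithm asked for in [CL10]. The algorithm produces one list of matchings that serves all weight functions.

**THEOREM 1.2.** *Let $H$ be a $k$-uniform hypergraph, let $x$ be feasible for its intersecting family LP, and let $0<\epsilon\le1$. There is a list of matchings in which every hyperedge $e$ appears with frequency at least $\frac{2x_e}{k+1}-\epsilon$. For rational $x$, it can be found deterministically in time polynomial in the input size and $1/\epsilon$. In particular, the weighted integrality gaps of the intersecting family LP and of the ϑ-function are at most $\frac{k+1}2$.*

The second theorem is the main contribution. It shows that the leading constant cannot be improved, even for hypergraphs without three disjoint hyperedges.

**THEOREM 1.3.** *For every $\epsilon>0$ and every sufficiently large $k$, there is a $k$-partite hypergraph $H$ with $\nu(H)=2$ and $\vartheta(H)\ge(1-\epsilon)k$.*

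In particular, the bound $k/3+1+\epsilon$ fails for both relaxations when $k$ is large. Finally, adding local constraints to the ϑ-function does not remove the gap.

**THEOREM 1.4.** *For every $\epsilon>0$ and every sufficiently large $k$, there are a constant $c=c(k,\epsilon)>0$ and $k$-partite hypergraphs with arbitrarily large number $n$ of vertices and matching number two, such that $cn$ rounds of the Sherali-Adams procedure on all the inequalities (1.1) leave a solution of value at least $(1-\epsilon)k$.*

**1.2 Techniques.** The algorithm of Theorem 1.2 records how far each hyperedge is behind its target frequency, and repeatedly runs a local search that favors the hyperedges furthest behind. A refinement of the counting argument in [CL10, Theorem 4.1] shows that a quadratic function of these deficits grows slowly. Such drift arguments are standard in queueing theory [TE92], and a quadratic form of the same shape occurs in the potential of Hajiaghayi and Mittal [HM26].

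For Theorem 1.3 we define a hypergraph by $k$ subgroups of a finite abelian group. Hyperedges correspond to group elements, and two of them are disjoint when their difference lies in none of the subgroups. We need the set of uncovered elements to have no three members with sum zero. We also need it to carry a signed measure of total mass one whose nontrivial Fourier coefficients are at most about $1/k$. The difficulty is that we cannot lose even a constant factor in the number of subgroups.

We therefore use two kinds of subgroups. Almost all are *main* subgroups. They come from a Boolean tautology whose terms hardly overlap, and they cover every element except those that have a rare feature, called a *trigger*. Because the measure may be signed, it can be supported on triggered elements and still give each trigger roughly its small natural mass. The remaining $o(k)$ *auxiliary* subgroups act only on triggered elements. By the pigeonhole principle, they force more than two thirds of the bits in a binary coordinate block to be one. Three such elements cannot sum to zero.

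**1.3 Related Work.** For the unweighted problem, local search gives ratios $\frac k2+\epsilon$ [HS89] and $\frac{k+1}3+\epsilon$ [Cyg13]. For the weighted problem, Berman [Ber00] obtained $\frac{k+1}2+\epsilon$, and a series of improvements led to about $0.423k$ [TZ26]. Hardness factors $\Omega(k/\log k)$ and $\Omega(k)$ were proved in [HSS06] and [LST25]. The optimal constant $\frac14$ is due to Hajiaghayi and Mittal [HM26] and to Hu, Ma, Wu, Zhang and Chen [HMW+26]. For fixed $k$, the paper [HM26] also gives a different polynomial size linear program with unweighted integrality gap $k/4+O(\sqrt k)$. By Theorem 1.3, that program has a strictly smaller gap than the ϑ-function for large $k$.

Reed's bound on the fractional chromatic number, $\chi_f\le(\Delta+1+\omega)/2$ [MR02, Section 21.3], has a weighted form stated by Edwards and King [EK12]. Applied to the intersection graph of $H$, it already implies the existential part of Theorem 1.2. Its proof uses uniformly random maximum independent sets, so the point of Theorem 1.2 is the efficient algorithm.

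Graphs with independence number two and large ϑ are classical; Alon [Alo94] constructed such graphs with $m$ vertices and $\vartheta=\Theta(m^{1/3})$. Theorem 1.3 requires in addition a representation by sets of size $(1+o(1))\vartheta$. Computing such bounds by Fourier analysis goes back to Delsarte, Lovász and Schrijver [Lov79, Sch79]. Our tautology uses cycles in layered random maps, an idea taken from Benjamini, Schramm and Wilson [BSW05]. Lemma 3.4 is the usual Chebyshev approximation of the OR function [NS94]. That ϑ can be very large for distance graphs on the cube was observed by Samorodnitsky [Sam98].

## 2 Rounding the Semidefinite Programming Relaxation

In this section we prove Theorem 1.2. Let $m=|E|$. Hyperedges with $x_e<\epsilon$ satisfy the conclusion trivially, so we delete them and assume that $\epsilon\le x_e\le1$ for all $e$. Let $N[e]$ be the set of hyperedges meeting $e$, including $e$ itself. The hyperedges through one vertex form an intersecting family, and so $x(N[e])\le k$.

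Put $a=\frac{2}{k+1}x$, and let $\mathbf 1_M$ be the characteristic vector of $M$. The algorithm is shown in Figure 1.

> **Deficit Rounding Algorithm**
>
> 1. Set $z\leftarrow0\in\mathbb R^E$ and $T\leftarrow\lceil6m^2/\epsilon^3\rceil$.
> 2. Repeat $T$ times:
>    - (a) Let $F=\{e:z_e\ge1\}$. The *priority* of $e\in F$ is $z_e/x_e$.
>    - (b) Start from $M=\emptyset$. While one of the following moves gives a matching contained in $F$, apply it: add a hyperedge; replace one hyperedge by two; replace one hyperedge by one of strictly higher priority.
>    - (c) Output $M$, and set $z\leftarrow z+a-\mathbf 1_M$.

Figure 1: The rounding algorithm.

The vector $z$ stays nonnegative because $M\subseteq F$. In Step 2(b) the size of $M$ increases at most $m$ times. Every other move increases the sum of the positions of the members of $M$ in a list of $F$ sorted by priority. Thus Step 2(b) makes $O(m^3)$ moves, and the algorithm runs in polynomial time.

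Define a symmetric nonnegative matrix $Q$ by

$$Q_{ef}=\mathbf 1[e\cap f\ne\emptyset]+\mathbf 1[e=f]/x_e .$$

**LEMMA 2.1.** *The matching found in Step 2(b) satisfies $z^TQ\mathbf 1_M\ge2z(F)$.*

*Proof.* For $f\in M$ let $K_f=\{e\in F:N[e]\cap M=\{f\}\}$. Two disjoint members of $K_f$ could replace $f$, so $K_f$ is an intersecting family. Any single member could replace $f$, so none has higher priority than $f$. Hence

$$z(K_f)\le\frac{z_f}{x_f}\,x(K_f)\le\frac{z_f}{x_f}.$$

Every hyperedge of $F$ meets a member of $M$, and those in no $K_f$ meet at least two. Therefore

$$z^TQ\mathbf 1_M=\sum_e z_e\,|N[e]\cap M|+\sum_{f\in M}\frac{z_f}{x_f}\ \ge\ 2z(F)-\sum_{f\in M}z(K_f)+\sum_{f\in M}\frac{z_f}{x_f}\ \ge\ 2z(F).\qquad\square$$

*Proof of Theorem 1.2.* For every $e$ we have $(Qa)_e=\frac2{k+1}(x(N[e])+1)\le2$, so $z^TQa\le2z(E)$. The entries of $a-\mathbf 1_M$ lie in $[-1,1]$, and the entries of $Q$ sum to at most $m^2+m/\epsilon$. By Lemma 2.1, one iteration increases $z^TQz$ by

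$$2z^TQ(a-\mathbf 1_M)+(a-\mathbf 1_M)^TQ(a-\mathbf 1_M)\le4z(E\setminus F)+m^2+\frac m\epsilon\le\frac{6m^2}\epsilon .$$

At the end, $z_e^2\le z^TQz\le6m^2T/\epsilon\le\epsilon^2T^2$. The number of output matchings containing $e$ is thus $Ta_e-z_e\ge T(a_e-\epsilon)$, as required.

Now let $w\ge0$, and let $W$ be the largest weight of an output matching or a single hyperedge of the original hypergraph. Averaging over the list gives $W\ge\frac2{k+1}w\cdot x-\epsilon mW$, that is,

$$w\cdot x\le(1+\epsilon m)\,\frac{k+1}2\,W.$$

Running the algorithm with $\epsilon/(km)$ in place of $\epsilon$ gives the ratio $\frac{k+1}2+\epsilon$. Letting $\epsilon\to0$ bounds the integrality gap. $\square$

## 3 Integrality Gap Examples with Matching Number Two

In this section we prove Theorem 1.3. We first reduce it to a problem about subgroups. We then construct the main subgroups and the ingredients for the auxiliary subgroups, and finally combine them.

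**3.1 Hypergraphs from Subgroups.** For a real function $f$ on a finite abelian group $\Gamma$ and a character $\chi$, let $\hat f(\chi)=\sum_\gamma f(\gamma)\chi(\gamma)$. Call $f$ *$\lambda$-biased* if $\sum_\gamma f(\gamma)=1$ and $|\hat f(\chi)|\le\lambda$ for every nontrivial $\chi$. We allow $f$ to take negative values.

**LEMMA 3.1.** *Let $V_1,\dots,V_{k'}$ be subgroups of $\Gamma$, where $k'\ge1$, and let $S=\Gamma\setminus\bigcup_jV_j$. Suppose that no three elements of $S$, distinct or not, sum to zero, and that some $\lambda$-biased function $\mu$, with $\lambda>0$, is supported on $S$. Then for every $k>k'$ there is a $k$-partite hypergraph $H$ with $\nu(H)=2$ and $\vartheta(H)\ge1+1/\lambda$.*

*Proof.* Put $V_j=\{0\}$ for $k'<j\le k$. Let the $j$-th vertex class be a copy of $\Gamma/V_j$. For $\gamma\in\Gamma$, let the hyperedge $e_\gamma$ contain the coset $\gamma+V_j$ from the $j$-th class, for each $j$. These hyperedges are distinct, and $e_\gamma\cap e_{\gamma'}=\emptyset$ exactly when $\gamma-\gamma'\in S$. Three disjoint hyperedges would give three elements of $S$ with sum zero. As $S\neq\emptyset$, we have $\nu(H)=2$.

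Since $S=-S$, we may replace $\mu(\gamma)$ by $(\mu(\gamma)+\mu(-\gamma))/2$ and assume that $\mu$ is even. Define

$$X_{\gamma\gamma'}=\frac1{|\Gamma|}\Big(\mathbf 1[\gamma=\gamma']+\frac{\mu(\gamma-\gamma')}\lambda\Big).$$

This symmetric matrix has eigenvalues $(1+\hat\mu(\chi)/\lambda)/|\Gamma|\ge0$. It has trace one, since $0\notin S$, and it vanishes on pairs of distinct intersecting hyperedges. Its entries sum to $1+1/\lambda$, so the lemma follows from (1.2). $\square$

We will use two elementary facts. A *line* of $\mathbb F_p^2$, for a prime power $p$, always means one of its $p+1$ one-dimensional subspaces.

**(F1)** If $Y$ is a subgroup of index $n$, then $\sum_{\gamma\in Y}f(\gamma)\chi(\gamma)$ is the average of $\hat f(\chi\chi')$ over the $n$ characters $\chi'$ that are trivial on $Y$.

**(F2)** A nontrivial character of $\mathbb F_p^2$ is trivial on exactly one line. Its sum over the nonzero points of a line is $p-1$ for that line and $-1$ for every other line. Hence, for $1\le r\le p-1$, the uniform distribution on the nonzero points of $r$ lines is $\frac1r$-biased. The uniform distribution on all nonzero points has every nontrivial coefficient equal to $-1/(p^2-1)$.

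From now on $d\ge2$ is a fixed even integer, $N=2d$, and $q$ is a large prime. Asymptotic notation refers to $q\to\infty$, with constants depending on $d$.

**3.2 The Main Subgroups.** A Boolean tautology in disjunctive normal form with $d$ literals per term needs at least $2^d$ terms. The next lemma nearly attains this bound under an extra condition: terms on the same set of variables must have the same parity.

**LEMMA 3.2.** *There are a family $\mathcal J$ of $d$-element subsets of $[N]$, sets of patterns $T_J\subseteq\{\pm1\}^J$, and signs $\eta_J\in\{\pm1\}$ for $J\in\mathcal J$, such that*

1. *every $s\in\{\pm1\}^N$ has $s|_J\in T_J$ for some $J\in\mathcal J$;*
2. *the entries of every pattern in $T_J$ have product $\eta_J$;*
3. *$\sum_J|T_J|=2^d+2^{d/2}$.*

*Proof.* Identify $[N]$ with $\mathbb Z_d\times\{\pm1\}$. A vector $s$ then describes $d$ maps $f_j:\{\pm1\}\to\{\pm1\}$, given by $f_j(v)=s_{(j,v)}$.

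For each cyclic sequence $v=(v_j)_{j\in\mathbb Z_d}$ of signs, take the set $J_v=\{(j,v_j):j\in\mathbb Z_d\}$ with the single pattern saying that $f_j(v_j)=v_{j+1}$ for all $j$. Also take the set $J_*=\{0,\dots,d/2-1\}\times\{\pm1\}$ with the $2^{d/2}$ patterns in which $f_0,\dots,f_{d/2-1}$ are all bijections. Each of these last patterns has product $(-1)^{d/2}$. The $2^d+1$ sets are distinct, so conclusions 2 and 3 hold.

If $s|_{J_*}\notin T_{J_*}$, then some $f_j$ is constant. Then $f_{d-1}\circ\dots\circ f_0$ is constant, and so it has a fixed point. The trajectory $v$ of this fixed point satisfies $s|_{J_v}\in T_{J_v}$. This proves conclusion 1. $\square$

Let $r$ be the least even integer with $r\ge q^{(d+1)/(d+2)}$. For large $q$ we have $r\le q-1$, and

$$r^{-d-1}=o(q^{-d}),\qquad r=O\big(q^{1-1/(d+2)}\big). \tag{3.1}$$

Call $r$ of the lines of $\mathbb F_q^2$ *exceptional*. Give half of the other lines the sign $+1$ and half the sign $-1$.

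For each $J\in\mathcal J$, and each choice of signed lines $(\ell_i)_{i\in J}$ whose signs form a pattern in $T_J$, define the *main subgroup*

$$\{u\in(\mathbb F_q^2)^N:\ u_i\in\ell_i\text{ for all }i\in J\}.$$

The number of main subgroups is

$$\Big(\frac{q+1-r}2\Big)^d(2^d+2^{d/2})\le(1+2^{-d/2})\,q^d. \tag{3.2}$$

The following lemma is the key step. It is where the parity condition is used.

**LEMMA 3.3.** *There is a $(1+o(1))q^{-d}$-biased function $\pi$ on $(\mathbb F_q^2)^N$ that vanishes on every main subgroup.*

*Proof.* We use four functions on $\mathbb F_q^2$:

- $U$ is the uniform distribution;
- $U^*$ is the uniform distribution on the nonzero points;
- $D$ is the uniform distribution on the nonzero points of the exceptional lines;
- $\Delta$ equals $\pm1/(q^2-1)$ on the nonzero points of the lines with sign $\pm1$, and is zero elsewhere.

The first three have sum one, and $\Delta$ has sum zero. By (F2), at every nontrivial character

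$$\hat U=0,\qquad|\hat U^*|=\frac1{q^2-1}\le\frac1{r^2},\qquad|\hat D|\le\frac1r,\qquad|\hat\Delta|\le\frac q{q^2-1}\le\frac1r. \tag{3.3}$$

For a function $f$ on $\mathbb F_q^2$ and a set $K\subseteq[N]$, write

$$[f]_K(u)=\prod_{i\in K}f(u_i)\prod_{i\notin K}D(u_i).$$

Define

$$\pi=\sum_{|K|<d}[U-D]_K+\sum_{|K|=d}[U^*-D]_K-\sum_{J\in\mathcal J}\eta_J[\Delta]_J. \tag{3.4}$$

First let $u$ lie in a main subgroup defined on the set $J$. Then $D(u_i)=0$ for all $i\in J$. So a term of (3.4) can be nonzero at $u$ only if its index set contains $J$, and hence equals $J$. This gives

$$\pi(u)=\Big(\prod_{i\in J}U^*(u_i)-\eta_J\prod_{i\in J}\Delta(u_i)\Big)\prod_{i\notin J}D(u_i).$$

If $u_i=0$ for some $i\in J$, both products in the parentheses vanish. Otherwise they equal $(q^2-1)^{-d}$ and $\eta_J(q^2-1)^{-d}$, by conclusion 2 of Lemma 3.2. In either case $\pi(u)=0$.

Next let $\chi=(\chi_1,\dots,\chi_N)$ be a character. Let $I$ be the set of $i$ for which $\chi_i$ is nontrivial, and let $\delta=\prod_{i\in I}\hat D(\chi_i)$. The functions $U-D$, $U^*-D$ and $\Delta$ have sum zero, so only terms of (3.4) with index set contained in $I$ contribute to $\hat\pi(\chi)$. For $K\subseteq I$, the term $[U-D]_K$ contributes $(-1)^{|K|}\delta$. In particular, $\hat\pi(\chi)=1$ if $I=\emptyset$. There are three other cases.

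If $0<|I|<d$, then $\hat\pi(\chi)=\delta\sum_{K\subseteq I}(-1)^{|K|}=0$.

If $|I|=d$, the first sum in (3.4) contributes $-(-1)^d\delta$. By (3.3), the second contributes

$$\prod_{i\in I}\big(\hat U^*(\chi_i)-\hat D(\chi_i)\big)=(-1)^d\delta+O(r^{-d-1}).$$

The third contributes at most $(q/(q^2-1))^d$ in absolute value.

If $|I|>d$, each of the $O(1)$ terms contributes at most $(2/r)^{|I|}=O(r^{-d-1})$ in absolute value.

Thus every nontrivial coefficient is at most $(q/(q^2-1))^d+O(r^{-d-1})$ in absolute value. By (3.1) this is $(1+o(1))q^{-d}$. $\square$

**3.3 Heavy Vectors and Colored Lines.** Let $b$ be the least integer such that $b-1$ is a power of two and $b\ge(2d\ln q)^2$. Then $b=O(\log^2q)$. Let $L=3b+1$.

For $t\in\mathbb F_2^L$ let $A(t)$ be the set of zero coordinates of $t$, and call $t$ *heavy* if $|A(t)|\le b$. Any three heavy vectors have a coordinate in which all three are one, so their sum is nonzero.

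**LEMMA 3.4.** *There is a $q^{-d}$-biased function $\tau$ on $\mathbb F_2^L$ that is supported on the heavy vectors.*

*Proof.* Let $C_b$ be the Chebyshev polynomial of degree $b$, and put

$$P(j)=C_b\Big(\frac{L+1-2j}{L-1}\Big)\Big/C_b\Big(\frac{L+1}{L-1}\Big).$$

Then $P(0)=1$. For $1\le j\le L$ the numerator has absolute value at most one. Since $C_b(y)\ge\frac12(y+\sqrt{y^2-1})^b$ for $y\ge1$, and $L\le4b$, the denominator is at least

$$\frac12\Big(\frac{\sqrt L+1}{\sqrt L-1}\Big)^b\ge\frac12e^{2b/\sqrt L}\ge\frac12e^{\sqrt b}\ge q^d.$$

Write $|c|$ for the Hamming weight of $c$, and define

$$\tau(t)=2^{-L}\sum_{c\in\mathbb F_2^L}P(|c|)\,(-1)^{c\cdot(t+\mathbf 1)}.$$

The coefficient of $\tau$ at the character $t\mapsto(-1)^{c\cdot t}$ is $(-1)^{|c|}P(|c|)$, so $\tau$ is $q^{-d}$-biased. The function $c\mapsto P(|c|)$ is a real polynomial of degree at most $b$ in the bits of $c$. It is therefore orthogonal to $c\mapsto(-1)^{c\cdot(t+\mathbf 1)}$ whenever $|t+\mathbf 1|=|A(t)|>b$. So $\tau(t)=0$ unless $t$ is heavy. $\square$

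Next we prepare a way to enforce heaviness with few subgroups. Each zero coordinate will have to choose one of $b$ colors, with no color chosen twice.

Let $p$ be the least power of $b-1$ with odd exponent such that $p\ge2bq^{(d-1)/2}$. Then $p$ is a power of two, $b$ divides $p+1$, and $p\le2b^3q^{(d-1)/2}$. Color the lines of $\mathbb F_p^2$ with $b$ colors, using each color on $(p+1)/b$ lines. Let $W=(\mathbb F_p^2)^L$.

For $A\subseteq[L]$ with $|A|\le b$, let $\sigma_A$ be the distribution of the following random element $h\in W$. Assign distinct colors to the members of $A$ uniformly at random. Then choose the coordinates of $h$ independently. For $\alpha\in A$, take $h_\alpha$ uniformly from the nonzero points of the lines with the color of $\alpha$. For $\alpha\notin A$, take $h_\alpha$ uniformly from $\mathbb F_p^2$.

**LEMMA 3.5.** *Let $\xi=(\xi_1,\dots,\xi_L)$ be a nontrivial character of $W$, and let $B(\xi)$ be the set of $\alpha$ for which $\xi_\alpha$ is nontrivial. There is a number $g(\xi)$ with $|g(\xi)|\le\frac14q^{1-d}$ such that*

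$$\hat\sigma_A(\xi)=g(\xi)\cdot\mathbf 1[B(\xi)\subseteq A]\qquad\text{for all }A\text{ with }|A|\le b.$$

*Proof.* Write $B=B(\xi)$. If $\alpha\in B\setminus A$, then $h_\alpha$ is uniform and independent of the other coordinates, and so $\hat\sigma_A(\xi)=0$. In particular we may take $g(\xi)=0$ when $|B|>b$.

If $B\subseteq A$, the colors on $B$ form a uniformly random injection from $B$ to the colors. So $\hat\sigma_A(\xi)$ does not depend on $A$; call it $g(\xi)$. If $B=\{\alpha\}$, then $h_\alpha$ is uniform on the nonzero points, and $|g(\xi)|=1/(p^2-1)$ by (F2). If $|B|\ge2$, condition on the colors. The expectation of $\xi(h)$ is then a product of $|B|$ factors, each at most $b/(p+1)$ in absolute value by (F2). In both cases $|g(\xi)|\le(b/p)^2\le\frac14q^{1-d}$. $\square$

**3.4 The Construction.** A *trigger* is a pair $\rho=(i,\ell)$, where $i\in[N]$ and $\ell$ is an exceptional line. We say that $u\in(\mathbb F_q^2)^N$ *activates* $\rho$ if $u_i\in\ell$. This includes the case $u_i=0$. Let $R$ be the set of the $Nr$ triggers, and let

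$$\Gamma=(\mathbb F_q^2)^N\times\mathbb F_2^L\times W^R.$$

We write its elements as $(u,t,h)$, with $h=(h^\rho)_{\rho\in R}$. Each main subgroup is regarded as a subgroup of $\Gamma$, with $t$ and $h$ unrestricted.

For every trigger $\rho=(i,\ell)$, every pair $\alpha<\alpha'$ in $[L]$, and every ordered pair of lines $\ell_1,\ell_2$ of $\mathbb F_p^2$ of the same color (possibly equal), define the *auxiliary subgroup*

$$\{(u,t,h):\ u_i\in\ell,\ \ t_\alpha=t_{\alpha'}=0,\ \ h^\rho_\alpha\in\ell_1,\ \ h^\rho_{\alpha'}\in\ell_2\}.$$

By (3.1), the number of auxiliary subgroups is at most

$$NrL^2\,\frac{(p+1)^2}b=O(rb^7q^{d-1})=o(q^d). \tag{3.5}$$

Let $S$ be the set of elements of $\Gamma$ that lie in no main or auxiliary subgroup. The next two lemmas verify the two hypotheses of Lemma 3.1.

**LEMMA 3.6.** *If $(u,t,h)\in S$, then $t$ is heavy. Hence no three elements of $S$ sum to zero.*

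*Proof.* If $u$ activates no trigger, then each $u_i$ is a nonzero point of a signed line. Conclusion 1 of Lemma 3.2, applied to the signs of these lines, puts $u$ in a main subgroup. So $u$ activates some trigger $\rho$.

For each $\alpha\in A(t)$ choose a line containing $h^\rho_\alpha$. If $|A(t)|>b$, two of these lines have the same color, and $(u,t,h)$ lies in an auxiliary subgroup. Thus $t$ is heavy. $\square$

**LEMMA 3.7.** *There is a $(1+o(1))q^{-d}$-biased function $\mu$ on $\Gamma$ that is supported on $S$.*

*Proof.* Choose $\lambda=(1+o(1))q^{-d}$ with $\lambda\ge q^{-d}$ such that $\pi$ and $\tau$ are both $\lambda$-biased. For large $q$ we have $\lambda\le1/q$. Set $\mu(u,t,h)=0$ if $t$ is not heavy. Otherwise set

$$\mu(u,t,h)=\pi(u)\,\tau(t)\prod_{\rho\text{ activated by }u}\sigma_{A(t)}(h^\rho)\prod_{\rho\text{ not activated by }u}\frac1{|W|}.$$

By Lemma 3.3, $\mu$ vanishes on the main subgroups. On an auxiliary subgroup, its trigger $\rho$ is activated and $\alpha,\alpha'\in A(t)$. Under $\sigma_{A(t)}$, the coordinates $\alpha$ and $\alpha'$ are nonzero points of lines of different colors. A nonzero point lies on only one line, so $\sigma_{A(t)}(h^\rho)=0$ on this subgroup. Hence $\mu$ is supported on $S$.

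A character of $\Gamma$ has the form $(\chi,\psi,(\xi^\rho)_{\rho\in R})$. Let $R'$ be the set of $\rho$ for which $\xi^\rho$ is nontrivial. We compute the coefficient of $\mu$ by summing over $h$ first.

If $R'=\emptyset$, the coefficient is $\hat\pi(\chi)\hat\tau(\psi)$. This is one for the trivial character, and at most $\lambda$ in absolute value otherwise.

Suppose that $R'\ne\emptyset$, and fix $u$ and a heavy $t$. For $\rho\notin R'$ the sum over $h^\rho$ is one. For $\rho\in R'$ it is zero if $u$ does not activate $\rho$, and otherwise it is given by Lemma 3.5. Define the subgroups

$$Y_1=\{u:u\text{ activates every }\rho\in R'\},\qquad Y_2=\{t:B(\xi^\rho)\subseteq A(t)\text{ for every }\rho\in R'\}.$$

Since $\tau$ vanishes outside the heavy vectors, the coefficient equals

$$\Big(\sum_{u\in Y_1}\pi(u)\chi(u)\Big)\Big(\sum_{t\in Y_2}\tau(t)\psi(t)\Big)\prod_{\rho\in R'}g(\xi^\rho).$$

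The index of $Y_1$ is at least $q$. By (F1), the first factor is an average of coefficients of $\pi$ at $q$ or more distinct characters, of which at most one is trivial. So its absolute value is at most $1/q+\lambda\le2/q$. The second factor is an average of coefficients of $\tau$, so its absolute value is at most one. The third has absolute value at most $\frac14q^{1-d}$. The product is therefore at most $\frac12q^{-d}\le\lambda$ in absolute value. $\square$

*Proof of Theorem 1.3.* Let $0<\epsilon<1$, and fix an even $d$ with $2^{-d/2}\le\epsilon/4$. Given a large $k$, let $q$ be the largest prime with $(1+\epsilon/2)q^d\le k$. By the prime number theorem, $(1+\epsilon/2)q^d=(1-o(1))k$.

By (3.2) and (3.5), the total number of subgroups is at most $(1+\epsilon/4+o(1))q^d$, which is less than $k$. Lemmas 3.1, 3.6 and 3.7 now give a $k$-partite hypergraph $H$ with $\nu(H)=2$ and

$$\vartheta(H)\ge(1-o(1))\,q^d=\frac{(1-o(1))\,k}{1+\epsilon/2}\ge(1-\epsilon)k.\qquad\square$$

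These examples are unweighted and $k$-partite, and every point of $\mathrm{TH}(H)$ is feasible for the intersecting family LP. Together with Theorem 1.2, this proves Theorem 1.1.

## 4 Semidefinite Programming Relaxations with Local Constraints

In this section we derive Theorem 1.4 by duplicating hyperedges, as Chan and Lau [CL10, Section 3.2] did for the standard LP.

The $l$-round Sherali-Adams relaxation is obtained as follows. Take each of the inequalities $1\ge0$, $x_e\ge0$ and (1.1), and multiply it by $\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$, for all disjoint $I,J\subseteq E$ with $|I\cup J|\le l$. Then replace $x_e^2$ by $x_e$, and replace each monomial $\prod_{e\in F}x_e$ by a variable $y_F$, with $y_\emptyset=1$. The objective is $\sum_e y_e$, where $y_e=y_{\{e\}}$.

*Proof of Theorem 1.4.* We may assume that $\epsilon<1$. For large $k$, Theorem 1.3 gives a $(k-1)$-partite hypergraph $H_0$ with $\nu(H_0)=2$ and a point $x\in\mathrm{TH}(H_0)$ of value at least $(1-\epsilon/2)k$. Replace each hyperedge by $s$ copies, and add a new vertex of degree one to each copy. The resulting hypergraph $H$ is $k$-partite, has $\nu(H)=2$, and has $n=|V(H_0)|+s|E(H_0)|$ vertices.

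The vector giving $x_e/s$ to every copy of $e$ lies in $\mathrm{TH}(H)$. Indeed, it is the average of $s$ vectors, each equal to $x$ on one copy of $H_0$ and zero elsewhere, and each of these satisfies (1.1). Multiply this vector by $1-\epsilon/2$ to define the values $y_e$, and set $y_F=0$ whenever $|F|\ge2$. The objective value is at least $(1-\epsilon)k$.

Let $l\le\epsilon s/2$, so that $\sum_{j\in J}y_j\le\epsilon/2$ whenever $|J|\le l$. Write (1.1) as $1-\sum_ec_ex_e\ge0$, where $0\le c_e\le1$. The left side of its lifted form is zero if $|I|\ge2$, and is $(1-c_i)y_i\ge0$ if $I=\{i\}$. If $I=\emptyset$, it is

$$1-\sum_{j\in J}y_j-\sum_{e\notin J}c_ey_e\ \ge\ 1-\frac\epsilon2-\Big(1-\frac\epsilon2\Big)=0.$$

The same calculation with all $c_e=0$ handles $1\ge0$. Each lifted form of $x_e\ge0$ has left side $0$ or $y_e$. So the solution survives $\lfloor\epsilon s/2\rfloor$ rounds, which is linear in $n$ as $s\to\infty$. $\square$

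## Concluding Remarks

We have determined the leading term of the integrality gap of the ϑ-function for hypergraph matching, and given a rounding algorithm that attains it. The lower order terms remain open, and so does the gap for small values such as $k=3$.

Negative entries are essential to our examples. Schrijver's variant [Sch79] adds the constraints $X_{ef}\ge0$ to (1.2), and its value on the hypergraphs of Section 3 is at most four. To see this, assign to the hyperedge of $(u,t,h)$ the unit vector $\mathbf v=L^{-1/2}((-1)^{t_\alpha})_{\alpha}$. By Lemma 3.6, disjoint hyperedges receive vectors with inner product below $-\frac13$. So every feasible $X$ with nonnegative entries satisfies

$$0\le\sum_{e,f}X_{ef}\,\mathbf v_e\cdot\mathbf v_f\le1-\frac13\Big(\sum_{e,f}X_{ef}-1\Big).$$

We do not know whether Schrijver's variant has integrality gap at most $(\frac12-\delta)k$ for some fixed $\delta>0$ and all large $k$.
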